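# On Feedforward Circuits Whose Training Is Neither Polynomial nor NP-hard

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how the complexity of training a fixed feedforward architecture with varying input dimension depends on the activation function. For the activation functions classified so far, deciding whether a training set can be loaded is either polynomial or NP-hard. We ask whether this alternative holds for every continuous activation function, and show that it does not.

Assuming NP $\not\subseteq$ DTIME$(n^{\mathrm{poly}(\log n)})$, we construct an infinitely differentiable, polynomial time computable activation function, arbitrarily close to the standard sigmoid, for which loading a network with one hidden neuron is decidable, not in P, and not NP-hard even under quasi-polynomial time Turing reductions. The same holds for conjunctions of any number of such neurons with positive output weights. The main tool is a quasi-polynomial relaxation of the loading problem for finite unions of thin parallel slabs. We also obtain an activation function of the same regularity for which loading is undecidable with one input and one hidden neuron.

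## 1 Introduction

A feedforward network is trained by fixing an architecture and then searching for weights which reproduce the labels of a training set. The *loading problem* asks whether such weights exist. For a single neuron with a monotone activation function this is linear programming. For slightly larger networks it is NP-hard, and it has long been asked whether a different activation function would remove the difficulty.

Blum and Rivest [2] proved NP-completeness for two hidden threshold neurons, even if the output node is fixed to compute their conjunction. References [5, 17] treat the semilinear function and, under restrictions on the output node, the sigmoid. The results in [7, 10] show that hardness survives when the learner may use any function of a constant number of halfspaces. DasGupta and Hammer [4] prove that, with bounded output weights and a fixed separation of the outputs, even approximate loading of the three-node network is NP-hard for every activation function close enough to the sigmoid. They contrast this with the activation functions of Sontag [18], for which loading is trivial, and they ask to which activation functions their hardness result extends.

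All these examples lie at one of two extremes. Our question is whether anything lies between them:

*For a fixed architecture and a continuous activation function, is the loading problem always either polynomial or NP-hard?*

The answer is no, already for one hidden neuron, under the complexity assumption used in [4]. For the conjunction of two neurons, an arbitrarily small smooth perturbation of the sigmoid destroys the NP-hardness found in [2] without making the problem trivial.

The closest earlier results of this kind are Ladner's theorem [11] and the absence of a dichotomy for constraint satisfaction over infinite domains, due to Bodirsky and Grohe [3]. For networks of varying size, [6] separates polynomial from piecewise linear activation functions, and [8] shows that the sine function makes training undecidable. We know of no earlier loading problem with a continuous activation function which was shown to be neither polynomial nor NP-hard.

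Ladner's method does not apply directly, because the answers of a loading problem cannot be prescribed one at a time. As in [18], we can make a training set loadable by storing a projection of it in the graph of the activation function. By continuity, however, the stored points become intervals. The network can then use a union of thin parallel slabs on *all* training sets, and two slabs already allow Boolean variables to be encoded. To remove the resulting hardness we have to make further training sets loadable, which creates further slabs. Meanwhile, every training set that was declared unloadable must remain so.

The rest of the paper is arranged as follows. Section 2 introduces the model and states the main theorem. Section 3 develops a relaxation which contains a given system of slabs, respects finitely many earlier decisions, and can be solved in quasi-polynomial time. It uses the closure method familiar from learning integer lattices [9], the relaxations of Sherali and Adams [16], Maurey's sampling argument [14], and the idea of a Freiman homomorphism [19]. Section 4 builds the activation function by a diagonalization in the spirit of [11]. Section 5 lists open questions.

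## 2 The Basic Model and Notations

Let $H(x)=1$ for $x\ge0$ and $H(x)=0$ otherwise, and let $\mathrm{sgd}(x)=1/(1+e^{-x})$. A *training set* $P$ is a finite nonempty set of examples $(x;y)\in\mathbb Q^n\times\{0,1\}$, where $n$ is part of the input. We write $P^+$ and $P^-$ for its positive and negative points, and $\bar P$ for the training set with exchanged labels. The *size* of $P$ is the length of its binary encoding, which is the same for $P$ and $\bar P$.

**Definition 1** *Let $\sigma:\mathbb R\to\mathbb R$. The language $\mathrm{LOAD}(\sigma)$ consists of the training sets which are classified correctly by a function*
$$x\mapsto H\bigl(\alpha\,\sigma(w^tx+w_0)+\gamma\bigr)$$
*with real weights and thresholds. For $k\ge1$, the language $\mathrm{AND}_k(\sigma)$ is defined in the same way with the functions*
$$x\mapsto\bigwedge_{i=1}^k H\bigl(\sigma(w_i^tx+w_{i0})+\gamma_i\bigr).$$

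Thus $\mathrm{LOAD}(\mathrm{sgd})$ is in P, and $\mathrm{AND}_2(\mathrm{sgd})$ is NP-complete [2, 13].

**Definition 2** *The function $\sigma$ is an $\epsilon$-approximate of $\mathrm{sgd}$ if $|\sigma-\mathrm{sgd}|\le\epsilon$ everywhere [4]. It is polynomial time computable if, for rational $x$, the value $\sigma(x)$ can be computed up to $2^{-p}$ in time polynomial in $p$ and the length of $x$.*

We abbreviate DTIME$(n^{\mathrm{poly}(\log n)})$ by QP. The symbol $\log$ denotes the binary logarithm.

**Theorem 3** *Let $\epsilon>0$, and let $K$ be any decidable language outside QP. There is an infinitely differentiable, polynomial time computable $\epsilon$-approximate $\sigma$ of $\mathrm{sgd}$ with the following properties.*

**(a)** *$\mathrm{LOAD}(\sigma)\notin\mathrm{QP}$.*

**(b)** *There is no quasi-polynomial time Turing reduction from $K$ to $\mathrm{LOAD}(\sigma)$.*

**(c)** *$\mathrm{LOAD}(\sigma)$ is decided by an algorithm which, for infinitely many $s$, takes time at most $2^{\log^6s}$ on all inputs of size at most $s$.*

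*The same statements hold for $\mathrm{AND}_k(\sigma)$, for every $k\ge1$.*

Choosing the satisfiability problem for $K$ gives the announced result.

**Corollary 4** *If $\mathrm{NP}\not\subseteq\mathrm{QP}$, then for every $\epsilon>0$ there is an infinitely differentiable $\epsilon$-approximate $\sigma$ of $\mathrm{sgd}$ such that $\mathrm{LOAD}(\sigma)$ and all $\mathrm{AND}_k(\sigma)$ are decidable, but neither in P, nor NP-hard, nor coNP-hard.*

We use that linear programs and systems of linear Diophantine equations can be solved in polynomial time [15]. We also use Azuma's inequality [1]: if $D_1,\dots,D_\ell$ are martingale differences with $|D_i|\le N$, then
$$\Pr\Bigl[\Bigl|\sum_i D_i\Bigr|\ge a\Bigr]\le2\exp\bigl(-a^2/(2\ell N^2)\bigr).$$

## 3 A Quasi-polynomial Relaxation of the Loading Problem

Unless stated otherwise, vector spaces are over $\mathbb Q$ and convex combinations have rational coefficients. We regard $\mathbb R$ as such a space. The affine maps $\mathbb Q^n\to\mathbb R$ are then exactly the maps $w^tx+w_0$ with real weights.

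A *relation* of a finite set $A$ is a rational vector $(r_a)_{a\in A}$ with $\sum r_a=0$ and $\sum r_aa=0$. A map $f$ on $A$ is *affine* if $\sum r_af(a)=0$ for every relation $r$. Equivalently, it extends to an affine map on the ambient space, and this extension is unique on the affine hull of $A$. We write $\mathrm{conv}(A)$ for the convex hull and $\mathrm{lat}(A)$ for the set of affine combinations of $A$ with integer coefficients.

### 3.1 Rules

A decision that a training set is not loadable will be recorded in the following form.

**Definition 5** *A rule is a pair $(A,b)$, where $A\subset\mathbb Q^d$ is finite and $b\in\mathrm{conv}(A)\cap\mathrm{lat}(A)$. A subset $S$ of a vector space obeys the rule if $f(b)\in S$ for every affine map $f:A\to S$.*

For example, $(\{0,1,3\},2)$ is a rule. A set obeys it if it contains $x+2v$ whenever it contains $x$, $x+v$ and $x+3v$. For each rule we fix a convex representation $b=\sum\theta_aa$ and a basis of the relations of $A$ consisting of integer vectors. The next observation is immediate.

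**Observation 6** *Convex sets and sets of the form $\mathrm{lat}(X)$ obey every rule. The sets obeying a given rule are closed under intersections and affine preimages. For finite $X\subset\mathbb Q^n$, the set $\mathrm{conv}(X)\cap\mathrm{lat}(X)$ is finite.*

### 3.2 Counting Distinguishable Points

The slabs will be indexed by points with bounded integer coordinates. We relax integrality in the manner of [16].

**Definition 7** *Let $Z$ be a finite subset of a vector space, and let $N,t\ge1$ be integers. An $(N,t)$-family on $Z$ assigns to every $T\subseteq Z$ with $|T|\le t$ a probability distribution $\mu_T$ on the functions $w:T\to\{0,\dots,N\}$. The distributions must be consistent under restriction. Moreover, for $|T|<t$ and $g:T\to\{0,\dots,N\}$, the function*
$$z\mapsto\mathbf E_{\mu_{T\cup\{z\}}}\bigl[w(z)\cdot\mathbf 1(w|_T=g)\bigr]\tag{$*$}$$
*must be affine on $Z$. Points $z,z'\in Z$ are $(N,t)$-distinguishable in $Z$ if $|\mathbf E\,w(z)-\mathbf E\,w(z')|\ge1$ for some such family.*

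In particular, $z\mapsto\mathbf E\,w(z)$ is affine with values in $[0,N]$. An average of families is a family, and distinguishability can be tested by linear programming.

**Observation 8** *Distinct points of a set $Z\subseteq\{0,\dots,N\}^d$ are $(N,t)$-distinguishable for every $t$. If $\psi:Z\to Z'$ is affine and $\psi(z),\psi(z')$ are $(N,t)$-distinguishable in $Z'$, then so are $z,z'$ in $Z$.*

**Proof:** For the first claim, let $w$ be a coordinate function. For the second, draw $w'$ from $\mu'_{\psi(T)}$ and put $w=w'\circ\psi$ on $T$. Each function $(*)$ is then either zero or the composition of $\psi$ with a function $(*)$ for $\mu'$. □

**Lemma 9** *Let $Z$ lie in the convex hull of at most $m$ of its points. Put $\ell=\lceil8N^2\ln(5mN)\rceil$, and let $t\ge\ell+2$. If any two distinct points of $Z$ are $(N,t)$-distinguishable in $Z$, then $|Z|\le m^\ell$.*

**Proof:** We may assume $|Z|\ge2$.

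**(1) One family for all pairs:** For every pair choose a family which distinguishes it, and consider the linear part of $z\mapsto\mathbf E\,w(z)$ on the span of $Z-Z$. These finitely many functionals span a real vector space of dimension $k\le m$.

We use the standard choice of a basis $u_1,\dots,u_k$ among them whose determinant has maximal absolute value. By Cramer's rule, each of the functionals is a combination of the $u_i$ with coefficients in $[-1,1]$. Hence $\sum_i|u_i(z-z')|\ge1$ for $z\ne z'$.

In the family belonging to $u_i$ we have $|u_i(z-z')|\le N\Pr[w(z)\ne w(z')]$. The average $\mu$ of these $k$ families therefore satisfies
$$\Pr[w(z)\ne w(z')]\ge\frac1{mN}\qquad\text{for all }z\ne z'.\tag{$**$}$$

**(2) A short description of each point:** Fix $z\in Z$, and write $z=\sum_p\lambda_pp$ as a convex combination of the given points. Draw $a_1,\dots,a_\ell$ independently with law $\lambda$, and then draw $w$ from $\mu_{\{z,a_1,\dots,a_\ell\}}$.

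We claim that $D_i=w(a_i)-w(z)$ are martingale differences. Fix $a_1,\dots,a_{i-1}$ and the restriction $g$ of $w$ to $T=\{z,a_1,\dots,a_{i-1}\}$. Let $\varphi$ be the affine function $(*)$. Then
$$\sum_p\lambda_p\varphi(p)=\varphi(z)=g(z)\Pr[w|_T=g].$$
By consistency of $\mu$, this says that the conditional expectation of $w(a_i)$ is $g(z)$, which proves the claim.

Azuma's inequality gives
$$\Pr\Bigl[\Bigl|w(z)-\frac1\ell\sum_iw(a_i)\Bigr|\ge\frac12\Bigr]\le2e^{-\ell/(8N^2)}<\frac1{2mN}.$$
Hence we can assign to $z$ a fixed tuple $(a_1,\dots,a_\ell)$ for which this probability, taken over $w$ alone, is less than $1/(2mN)$.

**(3) Different points have different descriptions:** Suppose that $z\ne z'$ receive the same tuple, and draw $w$ from $\mu_{\{z,z',a_1,\dots,a_\ell\}}$. With probability greater than $1-1/(mN)$, the integers $w(z)$ and $w(z')$ are both at distance less than $1/2$ from the same number, and are thus equal. This contradicts $(**)$. There are at most $m^\ell$ tuples. □

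The exponent $O(\log m)$ cannot be improved for fixed $N\ge2$. The $m=2^r$ characters of $\mathbb F_2^r$ and the $2^{\Omega(r^2)}$ indicator functions of its subspaces take values in $\{-1,0,1\}$, and each indicator function is an average of characters.

### 3.3 A General Theorem

In the following definition, $Z$ should be thought of as a set of slab indices, and $(x,z)\in C$ as the statement that $x$ lies in slab $z$.

**Definition 10** *Let $\mathcal R$ be a finite set of rules. An $(\mathcal R,N,t)$-model in a vector space $V$ consists of a finite-dimensional vector space $E$, a finite set $Z\subset E$, and a convex set $C\subseteq V\times E$, with the following properties.*

**(i)** *Any two distinct points of $Z$ are $(N,t)$-distinguishable in $Z$.*

**(ii)** *Let $(A,b)\in\mathcal R$, and let $(x_a,z_a)\in C$ with $z_a\in Z$ for $a\in A$. If $a\mapsto x_a$ is affine, then $a\mapsto z_a$ is affine.*

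**(iii)** *$Z$ obeys $\mathcal R$.*

*The set $\{x\in V:(x,z)\in C\text{ for some }z\in Z\}$ is called an $(\mathcal R,N,t)$-shadow.*

**Observation 11** *Every $(\mathcal R,N,t)$-shadow obeys $\mathcal R$ and is an $(\mathcal R,N,t')$-shadow for $1\le t'\le t$. Affine preimages of $(\mathcal R,N,t)$-shadows are $(\mathcal R,N,t)$-shadows.*

**Proof:** Let $(A,b)\in\mathcal R$, let $a\mapsto x_a$ be an affine map into the shadow, and choose corresponding $z_a\in Z$. By (ii) and (iii), $\sum\theta_az_a\in Z$. By convexity, $\sum\theta_a(x_a,z_a)\in C$. Hence the image of $b$ lies in the shadow.

The second claim follows by restricting the families. For the preimage under $f$, replace $C$ by $\{(x,z):(f(x),z)\in C\}$. □

From now on put $t(s)=\lceil\log^2s\rceil$.

**Theorem 12** *Fix $\mathcal R$ and $N$, and let $s$ be sufficiently large. Every finite nonempty $X\subset\mathbb Q^n$ of encoding length at most $s$ is contained in a smallest $(\mathcal R,N,t(s))$-shadow in $\mathbb Q^n$. A model for this shadow can be computed in time $2^{O(\log^4s)}$. Membership in the shadow is decidable, within the same time for points of encoding length at most $s$. All constants can be computed from $\mathcal R$ and $N$.*

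**Proof:** Write $X=\{x_1,\dots,x_m\}$, so that $m\le s$. Let $\ell=O(\log s)$ be as in Lemma 9. For large $s$ we have $t=t(s)\ge\ell+2$.

**(1) The algorithm:** Let $\Delta\subset\mathbb Q^m$ be the simplex of probability vectors, and put $\pi(\lambda)=\sum\lambda_ix_i$. We maintain a subspace $U\subseteq\mathbb Q^m$ and a finite set $\Lambda\subset\Delta$. Initially $U=\{0\}$ and $\Lambda$ consists of the unit vectors. Denote the class of $\lambda$ modulo $U$ by $[\lambda]$, and put
$$E=\mathbb Q^m/U,\qquad Z=\{[\lambda]:\lambda\in\Lambda\},\qquad C=\{(\pi(\lambda),[\lambda]):\lambda\in\Delta\}.$$
Repeatedly perform the first applicable step among the following.

1. If (i) fails for $[\lambda]\ne[\lambda']$ with $\lambda,\lambda'\in\Lambda$, adjoin $\lambda-\lambda'$ to $U$.
2. If (ii) fails for a rule $(A,b)$ and pairs $(x_a,[\lambda_a])$ with $\lambda_a\in\Lambda$, choose a basis relation $r$ of $A$ with $\sum r_a[\lambda_a]\ne0$. Adjoin $\sum r_a\lambda_a$ to $U$.
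3. If (iii) fails for a rule $(A,b)$ and an affine map $a\mapsto[\lambda_a]$ with $\lambda_a\in\Lambda$, add $\sum\theta_a\lambda_a$ to $\Lambda$.

When no step applies, we have a model whose shadow contains $X$.

**(2) Running time:** Steps 1 and 2 increase $\dim U$, so together they occur at most $m$ times. Step 3 increases $|Z|$ by one and is performed only when (i) holds. Since $Z$ lies in the convex hull of the classes of the unit vectors, Lemma 9 then gives $|Z|\le m^\ell$. Thus $|Z|\le m^\ell+1$ throughout, and the total number of steps is at most $(m+1)(m^\ell+1)=2^{O(\log^2s)}$.

Each step multiplies the common denominator of $\Lambda$ by at most a constant. The generators of $U$ are bounded integer combinations of elements of $\Lambda$. Hence all numbers have $2^{O(\log^2s)}$ bits.

Condition (i) is tested by linear programs with $((|Z|+1)(N+1))^{O(t)}=2^{O(\log^4s)}$ variables and constraints. For (ii) and (iii), we enumerate the $|Z|^{O(1)}$ maps $a\mapsto z_a$ from the sets $A$ to $Z$. If the map is affine, we test (iii). Otherwise we ask for $\nu_a\in\Delta$ with $[\nu_a]=z_a$ such that $a\mapsto\pi(\nu_a)$ is affine, which is a linear program. Finally, membership in the shadow takes one linear program for each $z\in Z$.

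**(3) Minimality:** Let $(E',Z',C')$ be any model whose shadow contains $X$. Choose $z'_i\in Z'$ with $(x_i,z'_i)\in C'$, and define the linear map $\psi(\lambda)=\sum\lambda_iz'_i$. We claim that $\psi(U)=\{0\}$ and $\psi(\Lambda)\subseteq Z'$ at all times.

This holds initially. As long as it holds, $\psi$ induces a linear map on $E$ which sends $Z$ into $Z'$. By convexity of $C'$, it also sends each $(x,z)\in C$ to $(x,\psi(z))\in C'$. Now consider the next step.

- In Step 1, $\psi(\lambda)=\psi(\lambda')$. Otherwise (i) for $Z'$ and Observation 8 would make $[\lambda]$ and $[\lambda']$ distinguishable.
- In Step 2, the map $a\mapsto\psi(\lambda_a)$ is affine by (ii) for the second model. Hence $\psi$ annihilates the new generator.
- In Step 3, $\psi$ maps the new element into $Z'$ by (iii) for $Z'$.

This proves the claim. Applied at termination, it shows that the computed shadow is contained in the shadow of $(E',Z',C')$. □

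## 4 Application to Neural Networks

### 4.1 Storing Finite Sets in an Activation Function

**Definition 13** *A comb is a pair $(Y,\delta)$, where $\delta>0$ is rational and $Y\subset\mathbb Q$ is a finite nonempty set whose points are more than $2\delta$ apart. Its sections are the sets $Y+I\subset\mathbb R$, where $I\subseteq[-\delta,\delta]$ is an interval. The comb has type $(\mathcal R,N)$ if every section is an $(\mathcal R,N,t)$-shadow for every $t$.*

**Lemma 14** *Let $Z\subset\mathbb Q^n$ be finite and nonempty, and let it obey a finite set of rules $\mathcal R$. One can compute an integer $N$ and a finite set $D\subset\mathbb Q^n\setminus\{0\}$ with the following property. If a linear map $u:\mathbb Q^n\to\mathbb Q$ vanishes nowhere on $D$, then $(u(Z),\delta)$ is a comb of type $(\mathcal R,N)$ for all rational $\delta>0$ below a computable positive bound.*

**Proof:** Choose $N\ge1$ such that a translated and scaled copy of $Z$ lies in $\{0,\dots,N\}^n$. Let $D$ consist of the nonzero differences of points of $Z$ and the nonzero vectors $\sum r_az_a$, where $z_a\in Z$ and $r$ is a basis relation of a rule in $\mathcal R$. Let $h\ge2$ bound $\sum|r_a|$ for these relations. Choose $\delta$ with $h\delta<|u(d)|$ for all $d\in D$.

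The section $u(Z)+I$ is the shadow defined by $E=\mathbb Q^n$, the set $Z$, and
$$C=\{(x,z)\in\mathbb R\times E:x-u(z)\in I\}.$$
Condition (i) follows from Observation 8, and (iii) is assumed. In (ii), the equality $\sum r_ax_a=0$ gives $|u(\sum r_az_a)|\le h\delta$, which forces $\sum r_az_a=0$. □

We call the sets $\{\sigma\ge c\}$ and $\{\sigma>c\}$ the *upper level sets* of $\sigma$. To keep different combs from interacting, we place each comb on top of one tooth of its predecessor.

**Lemma 15** *For every $\epsilon>0$ and every sequence of combs $(Y_j,\delta_j)$, $j\ge1$, there is an infinitely differentiable $\epsilon$-approximate $\sigma$ of $\mathrm{sgd}$ with the following properties.*

**(a)** *Every upper level set of $\sigma$ is an interval, possibly empty or unbounded, or the image of a section of one of the combs under an affine bijection.*

**(b)** *For every $j$ there are an affine bijection $f$ and a number $c$ such that $\sigma\circ f>c$ on $Y_j$ and $\sigma\circ f<c$ outside $Y_j+[-\delta_j,\delta_j]$.*

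*The bijections have the form $x\mapsto ax+b$ with rational $a,b$. If the sequence is computable, then $\sigma$ can be chosen polynomial time computable.*

**Proof:** We may assume that $\epsilon$ is rational. Let $\chi$ be the usual smooth nondecreasing function, built from $e^{-1/x}$, which equals $0$ on $(-\infty,-1]$ and $1$ on $[0,\infty)$. For a large integer $R$, the function
$$\sigma_0(x)=1-(1-\mathrm{sgd}(x))(1-\chi(x-R))$$
is nondecreasing, is within $\epsilon/2$ of $\mathrm{sgd}$, and equals $1$ on $[R,\infty)$.

Put $J_0=[R,R+1]$. Given $J_{j-1}$, translate and scale the $j$th comb so that $Y_j+[-\delta_j,\delta_j]\subseteq J_{j-1}$. Choose $y_j\in Y_j$, and put
$$J_j=y_j+[-\delta_j/2,\delta_j/2],\qquad B_j(x)=\sum_{y\in Y_j}\chi\bigl(1-2|x-y|/\delta_j\bigr).$$
The function $B_j$ is smooth, takes values in $[0,1]$, equals $1$ on $J_j$, and vanishes outside $J_{j-1}$. Choose $\eta_j>0$ such that $\eta_jB_j$ and its first $j$ derivatives are bounded by $2^{-j-1}\epsilon$. Then
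$$\sigma=\sigma_0+\sum_{j\ge1}\eta_jB_j$$
is an infinitely differentiable $\epsilon$-approximate of $\mathrm{sgd}$.

Let $c_j=1+\eta_1+\dots+\eta_j$. Wherever $B_j>0$, the function $\sigma_0$ and all earlier $B_i$ equal $1$. Wherever $B_j<1$, all later $B_i$ vanish. Therefore
$$\{\sigma\ge c\}=\{B_j\ge(c-c_{j-1})/\eta_j\}\qquad\text{for }c_{j-1}<c\le c_j,$$
and likewise with strict inequalities for $c_{j-1}\le c<c_j$. These sets are sections of the rescaled comb. At lower levels we obtain upper level sets of $\sigma_0$. At higher levels we obtain $\bigcap_jJ_j$ or the empty set. This proves (a), and (b) holds with $c=c_{j-1}+\eta_j/2$.

For a computable sequence, let a machine print the rescaled combs in order. After each comb it prints, in unary, an integer $k_j$ such that $2^{-k_j}$ would be an admissible value of $\eta_j$. Let $T_j\ge k_j$ be the time at which this output is complete, and take $\eta_j=2^{-T_j}$.

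To evaluate $\sigma$ up to $2^{-p}$, run the machine for $p+2$ steps. The unfinished terms sum to at most $2^{-p-2}$. The finished terms have descriptions of length $O(p)$, so they and $\sigma_0$ can be evaluated to the required accuracy in polynomial time. □

### 4.2 Prescribing the Answers on Small Training Sets

Let $\rho_0$ denote the rule $(\{0,1,2\},1)$. Every set obeys it. Its purpose is to make condition (ii) apply to arithmetic progressions.

**Definition 16** *A state consists of a finite set of rules $\mathcal R\ni\rho_0$, an integer $t_0\ge1$, and a finite list of combs with specified types $(\mathcal R_i,N_i)$, where $\rho_0\in\mathcal R_i$. We require that every $(\mathcal R_i,N_i,t_0)$-shadow obeys $\mathcal R$, for every $i$. An extension is a state obtained by adding rules, appending combs, and possibly increasing $t_0$.*

*The state accepts $P$ if $P^+$ is empty, or if there are a comb $(Y,\delta)$ in the list and an affine map $u$ with*
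$$u(P^+)\subseteq Y,\qquad u(P^-)\cap(Y+[-\delta,\delta])=\emptyset.$$
*It rejects $P$ if $(P^+,b)\in\mathcal R$ for some $b\in P^-$.*

By Observation 11, appending a comb of type $(\mathcal R,N)$, with the current $\mathcal R$, always yields an extension.

**Lemma 17** *Consider a sequence of successive extensions containing infinitely many combs, in which every training set is eventually accepted or rejected. Let $L$ be the set of accepted training sets, and let $\sigma$ be obtained from the combs by Lemma 15. Then no training set is both accepted and rejected, and*
$$\mathrm{AND}_k(\sigma)=L,\qquad\mathrm{LOAD}(\sigma)=\{P:P\in L\text{ or }\bar P\in L\}.$$

**Proof:** Any comb and any rule of the sequence occur together in some state. Hence every section of every comb obeys every rule. By Lemma 15(a) and Observation 6, so does every intersection of affine preimages of upper level sets of $\sigma$. If $P$ is rejected, no such intersection can contain $P^+$ and avoid $P^-$.

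If $P$ is accepted, Lemma 15(b) gives an affine map $f$ and a number $c$ with $\sigma\circ f>c$ on $P^+$ and $\sigma\circ f<c$ on $P^-$. For empty $P^+$, any large $c$ will do. This proves the first two claims. It also shows that both $P$ and $\bar P$ belong to $\mathrm{LOAD}(\sigma)$ when $P\in L$.

Conversely, let $P$ be loaded with output weight $\alpha$. If $\alpha\ge0$, the positive region is an affine preimage of an upper level set, so $P$ is not rejected. If $\alpha<0$, the same is true of the negative region, so $\bar P$ is not rejected. □

The next lemma shows that, whatever has been decided so far, we can make the problem easy up to any sufficiently large size.

**Lemma 18** *From a state one can compute a number $s_*$ such that the following holds for all $s\ge s_*$. There is a set $L_s$ of training sets of size at most $s$, membership in which is decidable uniformly in time $2^{\log^5s}$. One can compute an extension which contains a new comb, accepts every member of $L_s$, and rejects all other training sets of size at most $s$.*

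**Proof:** Let $s$ be so large that $t=t(s)\ge t_0$ and that Theorem 12 applies to all types in the state. For nonempty $X$ of encoding length at most $s$, let $S_i(X)$ be the smallest $(\mathcal R_i,N_i,t)$-shadow containing $X$. Define
$$\mathrm{cl}(X)=\mathrm{conv}(X)\cap\mathrm{lat}(X)\cap\bigcap_iS_i(X).$$
This is a finite, computable set containing $X$. Put $\mathrm{cl}(\emptyset)=\emptyset$, and let $L_s$ consist of the training sets of size at most $s$ with $\mathrm{cl}(P^+)\cap P^-=\emptyset$. Only the points of $P^-$ have to be tested for membership. Hence Theorem 12 gives the time bound for large $s$.

**(1) The new rules:** For every $P\notin L_s$ of size at most $s$, choose $b\in\mathrm{cl}(P^+)\cap P^-$ and add the rule $(P^+,b)$. Call the enlarged set $\mathcal R'$, and replace $t_0$ by $t$.

To see that this is a state, let $S$ be an $(\mathcal R_i,N_i,t)$-shadow. It obeys the old rules because $t\ge t_0$. If an affine map $f$ sends $P^+$ into $S$, then $f^{-1}(S)$ is a shadow with the same parameters which contains $P^+$. It therefore contains $S_i(P^+)$, and in particular $b$. Thus $S$ obeys the new rules as well.

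**(2) The new combs:** Let $P\in L_s$ with $P^+\ne\emptyset$, and put $Z=\mathrm{cl}(P^+)$. By (1) and Observation 6, $Z$ obeys $\mathcal R'$. Apply Lemma 14 to $Z$ and $\mathcal R'$. Choose $u$ so that it also vanishes nowhere on $P^--Z$, which is a finite set of nonzero vectors. For small $\delta$, the set $u(Z)+[-\delta,\delta]$ avoids $u(P^-)$.

Appending the comb $(u(Z),\delta)$ gives an extension which accepts $P$. We do this for all such $P$. There is at least one, since a single positive example belongs to $L_s$. □

We also need a training set on which both answers are still possible.

**Lemma 19** *From a state one can compute a training set $P$, an extension which accepts $P$, and another extension which rejects both $P$ and $\bar P$.*

**Proof:** Choose an integer $M\ge1$ larger than all $N_i$. The set
$$Z=\{(0,0),(2,0),\dots,(2M,0),(0,1)\}$$
equals $\mathrm{conv}(Z)\cap\mathrm{lat}(Z)$, so it obeys every rule. For a large odd integer $Q>2M+1$, the map $u(x,y)=x+Qy$ vanishes nowhere on the set $D$ of Lemma 14. Put
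$$P^+=u(Z)=\{0,2,\dots,2M,Q\},\qquad P^-=P^++1.$$
Appending the comb $(u(Z),\delta)$ with a small $\delta<1$ gives an extension which accepts $P$.

For the other extension, apply Lemma 18 to the original state, with $s$ at least the size of $P$. We claim that $1\in\mathrm{cl}(P^+)$. Clearly $1\in\mathrm{conv}(P^+)$, and $\mathrm{lat}(P^+)=\mathbb Z$.

In a model for $S_i(P^+)$, choose indices $z_0,\dots,z_M$ with $(2j,z_j)\in C$. By (ii) for $\rho_0$, they form an arithmetic progression. If $z_0\ne z_1$, then (i) gives an affine function with values in $[0,N_i]$ on this progression and with increment of absolute value at least $1$. This contradicts $M>N_i$. Hence $z_0=z_1$, and convexity gives $(1,z_0)\in C$.

This proves the claim. The same argument shows $2\in\mathrm{cl}(P^-)$. Thus neither $P$ nor $\bar P$ belongs to $L_s$. □

### 4.3 The Diagonalization

**Proof of Theorem 3:** Enumerate all oracle machines $M_1,M_2,\dots$ so that each occurs infinitely often. Stop $M_j$ after $T_j(n)=2^{\lceil\log(n+4)\rceil^j}$ steps on inputs of length $n$. Every quasi-polynomial time Turing reduction occurs in this list. The languages $A_j$ accepted with the empty oracle exhaust QP.

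Begin with the state which has $\mathcal R=\{\rho_0\}$, $t_0=1$, and no combs. Stage $j$ consists of three extensions.

**(1) Differing from $A_j$:** Take $P$ from Lemma 19. If $P\in A_j$, pass to the extension which rejects $P$ and $\bar P$. Otherwise pass to the extension which accepts $P$.

**(2) Defeating the reduction $M_j$:** Let $s_*$ and $L_s$ refer to the current state. Consider the following procedure. On input $v$, put $s=\max\{s_*,T_j(|v|)\}$ and simulate $M_j$ with oracle $L_s$.

All queries have size at most $s$, so by Lemma 18 the procedure runs in quasi-polynomial time. Since $K\notin\mathrm{QP}$, it disagrees with $K$ on some $v$. We can find such a $v$ because $K$ is decidable. Pass to the extension of Lemma 18 for the corresponding $s$.

**(3) An easy range of sizes:** Choose $s_j>s_{j-1}$, where $s_0=0$, at least as large as the current $s_*$ and the time used by the construction so far. Pass to the extension of Lemma 18 for $s_j$.

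The resulting sequence of states is computable and satisfies the assumptions of Lemma 17. Let $L$ and $\sigma$ be as in that lemma. By Lemma 15, $\sigma$ can be chosen polynomial time computable.

By (1), $\mathrm{LOAD}(\sigma)\ne A_j$ for every $j$, which is (a). Since $\mathrm{LOAD}(\sigma)$ is decided by two queries to $L$, also $L\notin\mathrm{QP}$.

After (2), the language $L$ agrees with $L_s$ on every query made by $M_j$ on input $v$. Hence $M_j$ with oracle $L$ does not decide $K$. It follows that $K$ reduces neither to $L$ nor to $\mathrm{LOAD}(\sigma)$, which is (b).

To decide whether $P\in L$, replay the construction until a number $s_i$ at least the size of $P$ is chosen in (3). Then test $P\in L_{s_i}$ without computing the extension. For inputs of size at most $s_j$, this takes time at most $\mathrm{poly}(s_j)+2^{\log^5s_j}$. Applying the test to $P$ and $\bar P$ gives (c).

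Finally, $\mathrm{AND}_k(\sigma)=L$ for all $k$, so these languages have the same three properties. □

### 4.4 An Undecidable Loading Problem

For the standard sigmoid, loading is decidable if Schanuel's conjecture holds [12]. Lemma 15 shows that smoothness and efficient evaluation alone do not ensure decidability.

**Theorem 20** *For every $\epsilon>0$ there is an infinitely differentiable, polynomial time computable $\epsilon$-approximate $\sigma$ of $\mathrm{sgd}$ such that $\mathrm{LOAD}(\sigma)$ is undecidable, even for one input and seven examples.*

**Proof:** Let $A\subseteq\{3,4,\dots\}$ be recursively enumerable and undecidable. Apply Lemma 15 to an enumeration of the combs $(\{0,1,p\},1/(10p))$, $p\in A$. For an integer $q\ge3$, let $P_q$ have positive points $0,1,q$ and negative points $-1,\frac12,2,q+1$. If $q\in A$, then $P_q$ is loadable by Lemma 15(b).

Suppose conversely that $P_q$ is loadable. Its labels alternate, and every upper level set has at most three components. Hence an affine map sends $0,1,q$ into the three different intervals of a section of some comb $(\{0,1,p\},\delta)$, where $p\in A$ and $\delta=1/(10p)$.

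If the map reverses the order, then $q\le(p+2\delta)/(p-1-2\delta)<2$, which is impossible. Otherwise
$$|q-p|\le\frac{2\delta(p+1)}{1-2\delta}<1,$$
so $q=p\in A$. □

## 5 Conclusion and open questions

Unless $\mathrm{NP}\subseteq\mathrm{QP}$, continuous activation functions cannot be divided into those with a polynomial and those with an NP-hard loading problem. The failure occurs for the smallest architecture with a hidden neuron, and arbitrarily close to the standard sigmoid.

Like the functions in [18], ours are not meant for practical use. In Theorem 3, every training set with $\mathrm{conv}(P^+)\cap P^-=\emptyset$ is loadable, so the VC dimension with two inputs is infinite. The following questions are not settled here.

1. Does the dichotomy fail for the three-node network with freely chosen output weights, perhaps even with a monotone activation function? Our argument covers conjunctions, but sets obeying a rule are not closed under unions.

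2. Is there a continuous, nonmonotone $\sigma$ for which $\mathrm{LOAD}(\sigma)$ is in P, although some training set without contradictory examples is not loadable?

3. Does $\mathrm P\ne\mathrm{NP}$ suffice in Corollary 4, and can the loading problem be placed in NP? The example after Lemma 9 shows that our counting bound is inherently quasi-polynomial.

4. Does a dichotomy hold for maximizing the success ratio of [4]? The relaxation in Section 3 relies on every example being classified correctly.
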